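\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\title{Particles versus redraws in semi-independent resampling: thresholds for high-dimensional finite product models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-independent resampling selects each of $N$ particles from its own support, and redraws $k$ points from one support to the next. We ask how far redraws can replace particles in high dimension. We consider $d$ independent copies of a finite hidden Markov chain with positive likelihoods, prior proposals, a fixed horizon, and estimates of averages over the coordinates. For $N\approx e^{ad}$ and $k\approx e^{bd}$ we compute the limit of the filter. It is consistent if and only if, at each time, $a$ is at least the larger of two mutual informations and $a+b$ is at least their sum. The parallel version of the scheme behaves differently. In every such model where redraws can save particles, it may need almost the square of the sequential budget, and adding particles at fixed $k$ can destroy its consistency. We also give a model where $k\approx\sqrt N$ recovers the final filtering distribution at an exponentially smaller cost than both classical and independent resampling.
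\end{abstract}

\section{Introduction and background}

Let $\{(X_t,Y_t)\}_{t\ge0}$ be a hidden Markov chain with initial law $f_0$, transitions $f_t(x_t|x_{t-1})$ and likelihoods $g_t(y_t|x_t)$. A particle filter approximates $p(x_{0:t}|y_{0:t})$ by $N$ trajectories $x_{0:t}^i$, which are extended, weighted and resampled at each time \cite{gordon}. In high dimension the weights collapse unless $N$ is very large \cite{snyder,bickel}. This is one of the motivations of the independent \cite{indep} and semi-independent \cite{semi} resampling schemes of Lamberti, Petetin, Desbouvries and Septier.

\subsection{Semi-independent resampling}

We take $f_t$ as importance distribution and resample at every time. The schemes of \cite{semi} build $N$ supports $\tilde x^{1,:},\dots,\tilde x^{N,:}$ of $N$ points each. The point $\tilde x^{i,j}$ extends $x^j_{0:t-1}$ by a draw from $f_t(\cdot|x_{t-1}^j)$, and its weight is its likelihood. Given the supports, the particles $x^i_{0:t}$ are selected independently, the $i$th one from $\tilde x^{i,:}$, with probabilities proportional to the weights. The first support consists of independent draws, and the others are obtained in one of two ways.
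\begin{itemize}
\item In the sequential scheme (SR), support $i$ is a copy of support $i-1$ in which $k$ uniformly chosen points are redrawn.
\item In the parallel, or non-sequential, scheme (NSSR), it is a copy of support $1$ in which $k$ uniformly chosen points are redrawn.
\end{itemize}
Both schemes cost $N+(N-1)k$ draws per time step. They reduce to the classical filter if $k=0$, and to independent resampling if $k=N$.

\subsection{Known results}

It is shown in \cite{semi} that the conditional variance of one resampling step decreases with $k$, and that it is smaller for SR than for NSSR. In the simulations of that paper the gap is moderate: SR matches independent resampling from $k=N/2$ on, and NSSR from $k=4N/5$ on. More generally, among trees indexing a reversible Markov chain, the line minimizes the variance of the empirical mean \cite{weibel}. A central limit theorem for independent resampling with a fixed target is given in \cite{indep}.

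The high-dimensional theory concerns the case $k=0$. Chatterjee and Diaconis \cite{cd} proved that, when the log-weight is concentrated, one importance sampling step needs about $e^{D}$ draws, where $D$ is the Kullback--Leibler divergence between target and proposal. For several steps, Golowich et al.\ \cite{golowich} give sufficient sample sizes in terms of divergences between the final and intermediate targets. The quantities $I_{s,t}$ below are Kullback--Leibler counterparts of these divergences.

\subsection{Scope of the paper}

These results do not say which pairs $(N,k)$ give a correct filter, and to our knowledge the question has not been raised. Can redraws replace particles, at what rate, and does the answer depend on how the supports are linked? We study this in product models, the usual test case for weight collapse \cite{snyder}, with the classical filter as a baseline.

Our tool is the method of types \cite{csiszar}. The idea of imposing one entropy constraint at each level of a random tree comes from the generalized random energy model \cite{derrida,ccp}. The new feature here is that each support is normalized separately, while the points which matter later may occur in an exponentially small fraction of the supports. Section \ref{sec:main} states the results, Section \ref{sec:ex} solves two examples, and the proofs are in the Appendix.

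\section{Semi-independent resampling in high dimension}
\label{sec:main}

\subsection{Setting}

Fix a horizon $T$ and a hidden Markov chain with finite alphabets and $g_t>0$. The transitions may vanish. The model to be filtered consists of $d$ independent copies of this chain, indexed by a superscript $(m)$. We fix observations $y^{(1)}_{0:T},y^{(2)}_{0:T},\dots$ whose empirical law converges to $p(y_{0:T})$, which holds almost surely under the model. We let $d\to\infty$ with
\[
\tfrac1d\log N\to a>0,\qquad \tfrac1d\log(k+1)\to b\in[0,a].
\]
The cost has exponent $a+b$. The classical filter has $b=0$, and independent resampling has $b=a$.

Let $\cQ_t$ be the compact convex set of conditional laws $Q(x_{0:t}|y_{0:T})$, for one coordinate, which are carried by the trajectories of positive prior probability. Write $\E_Q$ for the expectation under $p(y_{0:T})Q(x_{0:t}|y_{0:T})$, and $D(Q\|Q')=\E_Q\log(Q/Q')$. For $s\le t$, a function on $\cQ_s$ is evaluated at $Q\in\cQ_t$ through the marginal $Q_{0:s}$. The exact posterior is $P_t=p(x_{0:t}|y_{0:t})$.

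We say that the filter \emph{converges to $Q$ at time $t$} if, for every function $\phi$,
\begin{equation}\label{eq:est}
\widehat\Theta_t(\phi)=\frac1N\sum_{i=1}^N\frac1d\sum_{m=1}^d\phi\big(x_{0:t}^{i,(m)},y_{0:t}^{(m)}\big)\longrightarrow\E_Q\,\phi
\end{equation}
in probability. It is \emph{consistent} if it converges to $P_t$ at every $t\le T$.

\subsection{The limit of the sequential scheme}

For $Q\in\cQ_t$ set
\[
K_t(Q)=\E_Q\log\frac{Q(x_t|x_{0:t-1},y_{0:T})}{f_t(x_t|x_{t-1})},\qquad e_t(Q)=\E_Q\log g_t(y_t|x_t).
\]
Starting from $J_{-1}=0$, define recursively
\begin{subequations}\label{eq:rec}
\begin{align}
H_t&=J_{t-1}+K_t,\\
\cS_t&=\{Q\in\cQ_t:\ H_s(Q)\le a+b\text{ and }J_s(Q)\le a\text{ for all }s<t\},\label{eq:S}\\
\ell_t&=\max\{a-H_t(Q)+e_t(Q):\ Q\in\cS_t,\ H_t(Q)\le a\},\label{eq:level}\\
J_t&=H_t-a+(\ell_t-e_t)^+ .
\end{align}
\end{subequations}

\begin{proposition}\label{prop:limit}
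For every $t\le T$, problem \eqref{eq:level} has a unique solution $Q_t^\star$. It depends on the observations only through $y_{0:t}$, and the SR filter converges to it at time $t$.

If moreover $H_s(Q^\star_t)<a+b$ and $J_s(Q_t^\star)<a$ for all $s\le t$, then the convergence holds \emph{coordinatewise}: for each fixed $m$, the empirical law of $\{x_{0:t}^{i,(m)}\}_{i=1}^N$ converges in probability to $Q_t^\star(\cdot|y_{0:t}^{(m)})$.
\end{proposition}

The recursion reads as follows. A support contains on average $e^{d(a-H_t(Q))}$ points whose coordinates have empirical law $Q$, and a typical support has total weight $e^{d\ell_t}$. Such a point is selected with probability about $\min(1,e^{d(e_t(Q)-\ell_t)})$, and yields a fraction $e^{-dJ_t(Q)}$ of the particles. The constraints \eqref{eq:S} say that $Q$ occurs at least once among the draws and at least once among the selected particles.

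So the redraws give access to rare points, but the weights of these points are truncated at $e^{d\ell_t}$. The truncation is like that of \cite{ionides}, except that the algorithm produces it by itself. It plays no role when $b=0$.

\subsection{Trading particles for redraws}

For one coordinate and $s\le t$, consider the mutual informations
\[
I_s=I(X_s;Y_s|Y_{0:s-1}),\qquad I_{s,t}=I(X_s;Y_{s+1:t}|Y_{0:s}),
\]
with $I_{t,t}=0$. They measure what the current observation and the later ones say about $X_s$. Let
\[
A=\max_{s\le T}\,\max(I_s,I_{s,T}),\qquad C=\max_{s\le T}\,(I_s+I_{s,T}),
\]
so that $A\le C\le2A$.

\begin{proposition}\label{prop:region}
The SR filter is consistent if and only if
\begin{equation}\label{eq:region}
a\ge A\qquad\text{and}\qquad a+b\ge C .
\end{equation}
If both inequalities are strict, the convergence holds coordinatewise.
\end{proposition}

Independent resampling thus replaces the sum of the two informations by their maximum. It needs $e^{Ad}$ particles where the classical filter needs $e^{Cd}$, but its cost exponent is $2A$. In between, redraws replace particles at constant $Nk$ until $N$ reaches $e^{Ad}$, and no further. The choice $(a,b)=(A,C-A)$ has both the population exponent of independent resampling and the cost exponent of the classical filter.

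\subsection{The parallel scheme}

Let $\lambda_t=\E\log p(Y_t|Y_{0:t-1})$. For $A<a<C$, let $\tau$ be the first time at which the classical filter with exponent $a$ has a wrong limit, and set
\[
\Delta(a)=a+\lambda_\tau-\ell_\tau,
\]
where $\ell_\tau$ is computed from \eqref{eq:rec} with $b=0$. The proof of Proposition \ref{prop:region} shows that $\Delta(a)>0$.

\begin{proposition}\label{prop:par}
Consider the NSSR filter with $a>A$ and $0<b<a$.
\begin{enumerate}
\item[(a)] If $a\ge C$, it is consistent.
\item[(b)] If $a<C$ and $b<a-\Delta(a)$, it converges at time $\tau$ to the same wrong limit as the classical filter with $N$ particles. Moreover $\Delta(a)=O((C-a)^2)$ as $a\uparrow C$.
\item[(c)] If $a$ is none of the finitely many numbers $I_s+I_{s,t}$, it is consistent for all $b$ close enough to $a$.
\item[(d)] If $T=1$ and $a<C$, it is consistent when $b>\max(I_1,a-\Delta(a))$, and inconsistent when $b<\max(I_1,a-\Delta(a))$.
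\end{enumerate}
\end{proposition}

Suppose that $A<C$, i.e.\ that redraws can save particles. As $a\uparrow C$, the exponent $b$ required by SR tends to $0$, whereas the one required by NSSR tends to $C$. The two cost exponents tend to $C$ and $2C$.

Furthermore \emph{NSSR is not monotone in $N$}. Choose $a_1\in(A,C)$ and $b<a_1$ as in (c), and keep $k$ fixed. The filter is consistent at $a=a_1$, inconsistent for $a$ slightly below $C$ by (b), and consistent again for $a\ge C$. The reason is that the correct trajectories occur only among the redrawn points, which make up a fraction $k/N$ of each support. They compete with the best trajectories of the first support, whose weight falls short by a factor $e^{-d\Delta(a)}$. Increasing $N$ dilutes the former and improves the latter.

This defect is due to the common first support, and can be avoided in a parallel algorithm. Suppose that $k+1$ divides $N$, draw $k+1$ independent supports, and select $N/(k+1)$ particles from each, in the spirit of island methods \cite{island}. This design has the three properties of SR listed in Appendix \ref{app:step}, so Propositions \ref{prop:limit} and \ref{prop:region} hold for it.

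\section{Examples}
\label{sec:ex}

\subsection{Sequential versus parallel redraws}

Let $T=1$, and let $X_1=X_0$ be a uniform bit, observed twice with error probability $0.2$. In nats, $A=I_0\approx0.193$, $I_1=I_{0,1}\approx0.126$ and $C\approx0.319$. The two observations agree with probability $0.68$, and they are then wrong with probability $1/17$.

By Lagrange multipliers, the minimizer of $D(Q\|P_1)$ subject to $K_0(Q)\le a$ is a normalized power of $P_1$. It is uniform when $y_0\ne y_1$, and gives some probability $u\in(1/17,1/2)$ to $x_0\neq y_0$ when $y_0=y_1$. For $A<a<C$ it satisfies $e_s(Q)\le e_s(P_1)$ for $s=0,1$, and $D(Q\|P_1)<0.04$. Identity \eqref{eq:id} below then gives $J_0(Q)=H_1(Q)<I_1+0.04<a$, and shows that $Q$ solves \eqref{eq:level} with $b=0$. Writing ${\rm kl}$ for the binary divergence, we obtain
\[
a=0.68\,{\rm kl}(u\|1/2),\qquad\Delta(a)=0.68\,{\rm kl}(u\|1/17).
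\]
Table \ref{tab} gives the resulting thresholds. If $b=0.2$ is fixed and $a$ increases from $0.2$, SR is always consistent. NSSR loses consistency at $a\approx0.219$ and recovers it at $a\approx0.319$.

\begin{table}[htb]
\centering
\caption{Critical redraw exponent $b$ for a bit observed twice.}
\label{tab}
\begin{tabular}{l|ccc}
$a$ & $0.20$ & $0.25$ & $0.30$\\ \hline
SR: $C-a$ & $0.119$ & $0.069$ & $0.019$\\
NSSR: $a-\Delta(a)$ & $0.172$ & $0.241$ & $0.299$
\end{tabular}
\end{table}

\subsection{An intermediate $k$ can beat both extremes}

By \eqref{eq:region}, no $k$ makes the SR filter consistent at a cost exponent below $C$. This changes if only the last filtering distribution is wanted.

Let $\xi,\zeta,\zeta'$ be independent uniform bits, $X_0=(\xi,\zeta)$ and $X_1=(\zeta,\zeta')$. Let $Y_0$ be a noisy copy of $\xi$, with mutual information $I_0$. Let $Y_1$ consist of noisy copies of $\zeta$ and $\zeta'$, each with mutual information $c>0$. The three noises are independent bit flips, with probabilities in $(0,1/2)$ chosen so that $I_0>3c$.

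\begin{proposition}\label{prop:ex}
In this model, the $x_1$-marginal of the SR limit $Q_1^\star$ equals $p(x_1|y_{0:1})$ if and only if
\[
a\ge2c\qquad\text{and}\qquad a+b\ge\min(a,I_0)+c .
\]
If both inequalities are strict, the convergence at time $1$ holds coordinatewise.
\end{proposition}

The least cost exponent is therefore $I_0+c$ for the classical filter and $4c$ for independent resampling. For SR it is $3c$, attained at $(a,b)=(2c,c)$, i.e.\ at $k=N^{1/2+o(1)}$. The ratio $I_0/c$ can be arbitrarily large. At this budget the filter is wrong about $\xi$, but it keeps enough distinct values of $\zeta$ to process the next observation correctly.

\section{Conclusion}

For finite product models and a fixed horizon, we found the limit of the SR filter at every exponential budget, and the exact region in which it is consistent. The SR and NSSR schemes have the same cost and the same one-step marginals, yet their requirements can differ exponentially, and NSSR can be harmed by additional particles. The exact boundary for NSSR was obtained only for $T=1$. Our results concern exponents, so they do not distinguish $k=N/2$ from $k=N$. Continuous state spaces and interacting coordinates remain to be treated.

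\appendices

\section{One resampling step}
\label{app:step}

\emph{Types.} The type of a $d$-dimensional trajectory is the element $Q\in\cQ_t$ such that $Q(\cdot|y)$ is the empirical law of its coordinates $m$ with $y^{(m)}_{0:T}=y$. It is defined for large $d$, since $p(y)>0$ for all $y$. The number of types is polynomial in $d$. An extension of a particle of type $Q_{0:t-1}$ has type $Q$ with a probability $\pi(Q)$, and then has a weight $G(Q)$, where uniformly over types \cite{csiszar}
\[
\pi(Q)=e^{-dK_t(Q)+o(d)},\qquad G(Q)=e^{de_t(Q)+o(d)} .
\]
The functions $K_t\ge0$ and $e_t$ are continuous. Let $n_t(Q)$ be the number of selected particles of type $Q$, with $n_{-1}=N$. Given the past, the number of points of type $Q$ in any one support is binomial with mean
\[
\nu_t(Q)=n_{t-1}(Q_{0:t-1})\,\pi(Q).
\]

\emph{Exponents.} Let $u$ be a nonnegative function of $d$ and of the type. We write $u\preceq F$ if $\limsup\frac1d\log u(Q_d)\le F(Q)$ whenever types $Q_d$ tend to $Q$ along a subsequence. We write ``$u\succeq v$ at $Q$'' if there are types $Q_d\to Q$ with $\liminf\frac1d\log u(Q_d)\ge v$. The runs for different $d$ are taken independent. We use two facts.
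\begin{itemize}
\item[(F1)] By a diagonal argument, the set of pairs $(Q,v)$ such that $u\succeq v$ at $Q$ is closed. By separability, if each pair of a given set almost surely has this property, then almost surely all pairs of its closure do.
\item[(F2)] If $n_{t-1}\preceq F$, then $\nu_t\preceq F-K_t$. If $n_{t-1}\succeq v$ at $Q_{0:t-1}$, then $\nu_t\succeq v-K_t(Q)$ at $Q$, because types tending to $Q_{0:t-1}$ can be extended by rounding to types tending to $Q$.
\end{itemize}

\emph{Supports.} We use only three properties of SR. First, the indices to be redrawn are chosen independently of the particles, and given these indices each support consists of independent draws. Second, each particle is extended at most $k+1$ times on average. Third, for each $j$,
\[
\Sigma:=\sum_{i,i'}\Pr(\tilde x^{i,j}\text{ and }\tilde x^{i',j}\text{ are the same draw})\le\frac{4N^2}{k+1},
\]
since the summand is $(1-k/N)^{|i-i'|}$. NSSR has the first two properties, and $\Sigma\le N^2$. For NSSR we always assume $0<b<a$.

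\begin{lemma}\label{lem}
Fix the particles of time $t-1$ for all $d$. Suppose that $\nu_t\preceq F$, where $F:\cQ_t\to[-\infty,\infty)$ is bounded above. Set
\[
\ell=\sup\{F(Q)+e_t(Q):F(Q)\ge0\},\qquad r=(\ell-e_t)^+,\qquad\cM=\{F\ge0,\ F+e_t=\ell\}.
\]
Assume that
\begin{itemize}
\item[(R)] for each $\epsilon>0$ there are $Q$ and $v>0$ such that $\nu_t\succeq v$ at $Q$ and $v+e_t(Q)>\ell-\epsilon$.
\end{itemize}
Then each of the following holds almost surely.
\begin{itemize}
\item[(i)] $n_t\preceq a+F-r$. The bound can be replaced by $-\infty$ where it is negative and where $F<-b$. For NSSR it can be replaced by $b+F-r$ where $F<0$.
\item[(ii)] For every neighborhood of $\cM$, the fraction of particles whose type lies outside it tends to $0$.
\item[(iii)] Let $\nu_t\succeq v$ at a given $Q$, with $v>-b$ for SR or $v>0$ for NSSR. Then $n_t\succeq a+v-r(Q)$ at $Q$, provided this number is positive.
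\item[(iv)] For NSSR, let $\nu_t\succeq v$ at a given $Q$. Then $n_t\succeq b+v-r(Q)$ at $Q$, provided this number is positive.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Fix a small $\epsilon>0$. All the exceptional events below have exponentially small probability, so by the Borel--Cantelli lemma they occur for finitely many $d$ only. The claims follow by letting $\epsilon\to0$ along a sequence.

Let $W^i$ be the total weight of support $i$. By (R) there are types $Q_d$ such that $\nu_t(Q_d)$ grows exponentially and $\nu_t(Q_d)G(Q_d)\ge2e^{d(\ell-\epsilon)}$ for large $d$. A binomial variable of mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. By a union bound over $i$, the complement of
\[
\Omega=\{W^i\ge e^{d(\ell-\epsilon)}\text{ for all }i\}
\]
is exceptional.

Next, there is $\delta>0$ such that, for large $d$, every type satisfies $\nu_t\le e^{-\delta d}$ or $\nu_tG\le e^{d(\ell+\epsilon/2)}$. Otherwise compactness would give a point with $F\ge0$ and $F+e_t\ge\ell+\epsilon/2$. Apply Markov's inequality to the number of points with a type of the first kind, and to the total weight of the others. This gives, for each $i$,
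\begin{equation}\label{eq:W}
\Pr\big(W^i>e^{d(\ell+\epsilon)}\big)\le d^{O(1)}\big(e^{-\delta d}+e^{-\epsilon d/2}\big).
\end{equation}

(i) On $\Omega$, a point of type $Q$ is selected from its support with probability at most $\theta(Q)=\min(1,G(Q)e^{-d(\ell-\epsilon)})$. Hence $\E[n_t(Q)1_\Omega]\le N\nu_t(Q)\theta(Q)$. The number of draws of type $Q$ has mean at most $(k+1)\nu_t(Q)$, and their number in the first support has mean $\nu_t(Q)$. For NSSR, the number of particles of type $Q$ selected among the redrawn points has mean at most $k\nu_t(Q)\theta(Q)$ on $\Omega$. Outside an exceptional event, each of these four counts is at most $e^{\epsilon d}$ times the stated bound, for all types at once. An integer with a negative exponent is eventually zero, and (i) follows.

(ii) Suppose that (ii) fails for an open neighborhood. Along a subsequence there are then types $Q_d$ outside it with $\frac1d\log n_t(Q_d)\to a$. By (i), a limit point $Q$ satisfies $F(Q)\ge r(Q)$. This means that $Q\in\cM$, a contradiction.

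(iii) Take types $Q_d\to Q$ which realize $\nu_t\succeq v$, and write $\nu=\nu_t(Q_d)$. Let $Z$ be the number of positions $(i,j)$ such that $\tilde x^{i,j}$ has type $Q_d$. Then $\E Z=N\nu$. Positions with different $j$ are uncorrelated, so ${\rm var}\,Z\le\nu\Sigma$. By the assumption on $v$ and Chebyshev's inequality, the event $Z<\E Z/2$ is exceptional.

Call one of these positions bad if the other points of its support have total weight above $e^{d(\ell+\epsilon)}$. That weight is at most $W^i$, and it is independent of $\tilde x^{i,j}$ and of the redrawn indices. The mean number of bad positions is thus at most $\E Z$ times the right side of \eqref{eq:W}. So, outside an exceptional event, at least $\E Z/4$ positions are not bad. Given such supports, $n_t(Q_d)$ is a sum of independent Bernoulli variables, with mean at least
\[
\frac{\E Z}{4}\,\frac{G(Q_d)}{G(Q_d)+e^{d(\ell+\epsilon)}}\ \ge\ e^{d(a+v-r(Q)-\epsilon)+o(d)} .
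\]
This grows exponentially for small $\epsilon$, and Chebyshev's inequality gives (iii).

(iv) Repeat the argument, counting only redrawn positions. Now $\E Z=(N-1)k\nu/N$, which grows exponentially since $b+v>0$. The indicators are independent for different $i$, and nonpositively correlated for the same $i$. So ${\rm var}\,Z\le\E Z$, and the rest is unchanged with $b$ in place of $a$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:limit}}
\label{app:limit}

Let $f_{0:t}$ be the prior law of $X_{0:t}$. Unfolding \eqref{eq:rec} gives
\begin{equation}\label{eq:H}
H_t(Q)=D(Q\|f_{0:t})-ta+\sum_{s<t}(\ell_s-e_s(Q))^+ .
\end{equation}
So $H_t$ and $J_t$ are continuous and strictly convex on $\cQ_t$, and $\cS_t$ is compact and convex. Let $F_t=a-H_t$ on $\cS_t$ and $F_t=-\infty$ elsewhere. We show by induction that:
\begin{itemize}
\item $\cS_t$ contains a point $Q_t^0$ with $H_t(Q_t^0)=0$;
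\item almost surely, $\nu_t\preceq F_t$, and $\nu_t\succeq F_t(Q)$ at every $Q\in\cS_t$.
\end{itemize}
This holds at $t=0$ with $Q_0^0=f_0$.

Assume it at time $t$. Problem \eqref{eq:level} is feasible, so it has a unique solution $Q_t^\star$. We have $J_t(Q_t^\star)=0$, because $\ell_t-e_t=a-H_t\ge0$ at that point. The points $Q^\eta=(1-\eta)Q_t^\star+\eta Q_t^0$, $0<\eta<1$, lie in $\cS_t$ and satisfy $H_t<a$. Letting $\eta\to0$ gives (R). Lemma \ref{lem} therefore applies with $\ell=\ell_t$ and $\cM=\{Q_t^\star\}$, and (ii) gives \eqref{eq:est}.

By (i), $n_t\preceq a-J_t$ on the set $\{Q\in\cS_t:H_t\le a+b,\ J_t\le a\}$, and $n_t\preceq-\infty$ off it. By (iii), $n_t\succeq a-J_t$ at the points of this set where both inequalities are strict. Such points exist, namely $Q^\eta$ for small $\eta$, so by convexity they are dense in the set. Facts (F1) and (F2) complete the induction, with $Q^0_{t+1}=Q^\star_tf_{t+1}$.

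Averaging $Q$ over $y_{t+1:T}$ given $y_{0:t}$ preserves $e_s$ and does not increase $D(Q_{0:s}\|f_{0:s})$, for $s\le t$. By \eqref{eq:H} and uniqueness, $Q_t^\star$ depends only on $y_{0:t}$.

We turn to the coordinatewise statement. A \emph{family} consists of a draw made at time $0$ and of all its descendants. Let $\chi_t(Q)$ count the ordered pairs of particles, equal or not, which have type $Q$ and belong to the same family, with $\chi_{-1}=0$. Such a pair is one particle taken twice, or comes from two different draws, or comes from one draw shared by two supports. So, given the past,
\[
\E[\chi_t(Q)1_\Omega]\le N\nu_t\theta+\theta^2\big(N^2\pi^2\chi_{t-1}(Q_{0:t-1})+\nu_t\Sigma\big),
\]
where $\nu_t$, $\theta$ and $\pi$ are evaluated at $Q$. Arguing as in (i), we get by induction that almost surely
\[
\chi_t\preceq2(a-J_t)-\min_{s\le t}\min(a-J_s,\ a+b-H_s).
\]
Under the strict inequalities, the right side is less than $2a$ at $Q_t^\star$. If one family held a fixed fraction of the particles along a subsequence, (ii) would give types $Q_d\to Q_t^\star$ with $\frac1d\log\chi_t(Q_d)\to2a$. So the largest fraction held by a family tends to $0$.

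Now apply to each family an independent uniform permutation of the coordinates, among those which preserve the observations. This changes neither the weights nor the transition probabilities, so it preserves the law of the run. Given the original run, the permuted families are independent, and coordinate $m$ of a permuted particle of type $Q$ has law $Q(\cdot|y^{(m)}_{0:T})$. Consider the fraction of permuted particles whose coordinate $m$ equals $x$. Its conditional mean tends to $Q_t^\star(x|y_{0:t}^{(m)})$ by (ii), and its conditional variance is at most the largest fraction held by a family. The claim follows.

\section{Proof of Proposition \ref{prop:region}}
\label{app:region}

By Bayes' formula, $D(Q\|P_t)=D(Q\|f_{0:t})+\sum_{s\le t}(\lambda_s-e_s(Q))$. So, whatever the numbers $\ell_s$, \eqref{eq:H} can be written as
\begin{equation}\label{eq:id}
a-H_t+e_t=a+\lambda_t-D(\cdot\|P_t)-\sum_{s<t}\big[(e_s-\ell_s)^++\ell_s-a-\lambda_s\big].
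\end{equation}
For $s\le t$ we have $e_s(P_t)=I_s+\lambda_s$ and, by the Markov property, $D((P_t)_{0:s}\|P_s)=I_{s,t}$.

Suppose that $\ell_s=a+\lambda_s$ and $I_s\le a$ for all $s<t$. Then \eqref{eq:id} is at most $a+\lambda_t$, with equality exactly at $P_t$. Moreover
\begin{equation}\label{eq:values}
H_s(P_t)=I_s+I_{s,t}\quad(s\le t),\qquad J_s(P_t)=I_{s,t}\quad(s<t).
\end{equation}
Hence $Q_t^\star=P_t$ if and only if $P_t$ is feasible in \eqref{eq:level}, that is,
\[
I_t\le a,\qquad\text{and}\qquad I_{s,t}\le a,\quad I_s+I_{s,t}\le a+b\quad\text{for all }s<t .
\]
In that case $\ell_t=a+\lambda_t$, and the induction continues. Otherwise $\ell_t<a+\lambda_t$, and the limit at time $t$ is wrong. Since $I_{s,t}$ is nondecreasing in $t$, these conditions hold for all $t\le T$ if and only if \eqref{eq:region} does. The coordinatewise statement follows from \eqref{eq:values} and Proposition \ref{prop:limit}.

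\section{Proof of Proposition \ref{prop:par}}

\emph{Parts (a) and (b).} Here and in (d), the symbols $H_t$, $J_t$, $\cS_t$, $\ell_t$, $Q_t^\star$ and $Q_t^0$ refer to the classical filter, i.e.\ to \eqref{eq:rec} with $b$ replaced by $0$. In case (a) put $\tau=T$. Let
\[
F_t=a-H_t\ \text{ on }\cS_t,\qquad F_t=b-H_t\ \text{ off }\cS_t .
\]
We claim that, for NSSR and $t\le\tau$, almost surely $\nu_t\preceq F_t$, and $\nu_t\succeq F_t(Q)$ at every $Q\in\cS_t$. This is clear for $t=0$.

Assume the claim at time $t$. Off $\cS_t$, \eqref{eq:id} gives $F_t+e_t\le b+\lambda_t$. This is less than $\ell_t$: either $\ell_t=a+\lambda_t$, or we are in case (b) with $t=\tau$ and $\ell_t=a+\lambda_t-\Delta(a)$. Condition (R) holds as in Appendix \ref{app:limit}. So Lemma \ref{lem} applies with $\ell=\ell_t$ and $\cM=\{Q_t^\star\}$, and NSSR converges to the classical limit at time $t$.

By (i), $n_t\preceq a-J_t$. The bound improves to $b-J_t$ wherever $Q\notin\cS_t$, or $H_t>a$, or $J_t>a$. At the remaining points, (iii) and the density argument of Appendix \ref{app:limit} give $n_t\succeq a-J_t$. Fact (F2) yields the claim at time $t+1$.

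It remains to bound $\Delta(a)$. For $a$ close to $C$, $\tau$ is the first $t$ such that $\max_{s\le t}(I_s+I_{s,t})=C$, and $\tau\ge1$ since $A<C$. Let
\[
C'=\max\Big(A,\ \max_{s<\tau}(I_s+I_{s,\tau-1})\Big)<C,\qquad\eta=\frac{C-a}{C-C'},\qquad Q=(1-\eta)P_\tau+\eta P_{\tau-1}f_\tau .
\]
By \eqref{eq:values} and convexity, $H_s(Q)\le a$ for $s\le\tau$ and $J_s(Q)\le A$ for $s<\tau$. So $Q$ is feasible in \eqref{eq:level}. Also $e_s(Q)=I_s+\lambda_s\le\ell_s$ for $s<\tau$. By \eqref{eq:id}, $\Delta(a)\le D(Q\|P_\tau)$. This is $O(\eta^2)$, because $P_\tau$ charges every trajectory of positive prior probability.

\emph{Part (d).} Here $\tau=1$ and $P_1\notin\cS_1$. The claim above holds at $t=1$ for every $b$, since the step at time $0$ only uses $b<a$. In addition, (iv) at time $0$ and (F2) give $\nu_1\succeq b-H_1$ wherever $H_1<b$. This set contains $Q_1^0$, so it is dense in $\{H_1\le b\}$. Hence (R) holds at time $1$ for $F=F_1$, whether the supremum $\ell$ is approached on $\cS_1$ or off it.

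Off $\cS_1$ we have $F_1+e_1\le b+\lambda_1$, with equality only at $P_1$, and $F_1(P_1)=b-I_1$. If $b>\max(I_1,a-\Delta(a))$, it follows that $\cM=\{P_1\}$, and the filter is consistent. The case $b<a-\Delta(a)$ is covered by (b). Finally let $b<I_1$. If $\cM\subset\cS_1$, the filter converges to $Q_1^\star\ne P_1$. Otherwise $\ell\le b+\lambda_1$, so $e_1\le\ell<e_1(P_1)$ on $\cM$, and the estimate of $\phi=\log g_1$ is inconsistent.

\emph{Part (c).} Fix $a$ and put $\gamma=a-b$. We now define $F_0=a-K_0$ and
\[
\ell_t=\sup\{F_t+e_t:F_t\ge0\},\qquad F_{t+1}=a+F_t-(\ell_t-e_t)^+-\gamma1_{\{F_t<0\}}-K_{t+1}.
\]
Thus $F_t=a-H_t-\gamma\mu_t$, where $H_t$ is given by \eqref{eq:H} with these $\ell_s$, and $\mu_t=\#\{s<t:F_s<0\}$. We show by induction that, for small $\gamma$, Lemma \ref{lem} applies at time $t$ with $F=F_t$, $\cM=\{P_t\}$ and $\ell_t=a+\lambda_t+O(\gamma)$.

Assume this at all times before $t$. Then $\nu_t\preceq F_t$ by (i) and (F2). For $s\le t$, the function $F_s$ is uniformly within $O(\gamma)$ of a continuous function which does not depend on $\gamma$. By \eqref{eq:values}, the value of the latter at $P_t$ is $a-I_s-I_{s,t}\ne0$. So there is a fixed neighborhood of $P_t$ on which $\mu_t$ is constant for all small $\gamma$. Outside it, $D(\cdot\|P_t)>T\gamma$ for small $\gamma$. Also $e_s(P_t)<\ell_s$ for $s<t$, since $I_s<a$. By \eqref{eq:id}, $P_t$ is therefore the unique maximizer of $F_t+e_t$. The maximum is $a+\lambda_t+O(\gamma)$, and $F_t(P_t)=a-I_t+O(\gamma)>0$.

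To check (R), follow the marginals of $P_t$ for $s=0,\dots,t-1$, with $v=F_s(P_t)$. Use (iii) when $v>0$ and (iv) when $v<0$, and then (F2). The number required to be positive is $a-I_{s,t}+O(\gamma)$, and it is positive since $a>A$. We obtain $\nu_t\succeq F_t(P_t)$ at $P_t$, which gives (R). Consistency follows from (ii).

\section{Proof of Proposition \ref{prop:ex}}

Let $\kappa$ denote the divergence $D$ from the uniform law. We have $Q_0^\star=R^\star\otimes\text{uniform}$, where $R^\star$ is a conditional law of $\xi$ with $\kappa(R^\star)=\min(a,I_0)$. Indeed $R^\star=p(\xi|y_0)$ if $a\ge I_0$, and otherwise the constraint in \eqref{eq:level} is active. The function
\[
j(R)=\kappa(R)-a+(\ell_0-e_0(R))^+
\]
is convex and vanishes at $R^\star$. It is positive elsewhere, because $j(R)\le0$ forces $R\otimes\text{uniform}$ to solve \eqref{eq:level} at time $0$.

Replacing $Q\in\cQ_1$ by the product of the conditional laws $R,S,S'$ of $\xi,\zeta,\zeta'$ preserves $e_0$ and $e_1$, and does not increase $K_0$ or $K_0+K_1$. So $Q_1^\star$ is such a product. Let $S_*$ and $S_*'$ be the exact posteriors of $\zeta$ and $\zeta'$, for which $\kappa=c$. Problem \eqref{eq:level} at time $1$ amounts to minimizing
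\[
j(R)+D(S\|S_*)+D(S'\|S'_*)
\]
subject to
\[
\kappa(R)+\kappa(S)\le a+b,\qquad j(R)+\kappa(S)+\kappa(S')\le a .
\]
The two stated inequalities say that $(R^\star,S_*,S'_*)$ is feasible, and this point is then optimal. If they are strict, the second part of Proposition \ref{prop:limit} applies.

Conversely, suppose that the solution is $(R,S_*,S'_*)$ with $R\ne R^\star$. Move $S_*$ a small fraction $\eta$ of the way to the uniform law, and move $R$ a fraction $\eta c/a$ of the way to $R^\star$. By convexity, $\kappa(S)$ decreases by at least $\eta c$, $\kappa(R)$ increases by at most $\eta c$, and $j(R)$ decreases by at least $\eta c\,j(R)/a$. The new point is feasible and has $D(S\|S_*)=O(\eta^2)$, so it is strictly better, a contradiction. Hence $R=R^\star$, and feasibility gives the two inequalities.

\begin{thebibliography}{99}

\bibitem{gordon}
N.~J. Gordon, D.~J. Salmond, and A.~F.~M. Smith, ``Novel approach to nonlinear/non-Gaussian Bayesian state estimation,'' \emph{IEE Proc. F}, vol.~140, 1993.

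\bibitem{snyder}
C.~Snyder, T.~Bengtsson, P.~Bickel, and J.~Anderson, ``Obstacles to high-dimensional particle filtering,'' \emph{Monthly Weather Review}, vol.~136, 2008.

\bibitem{bickel}
P.~Bickel, B.~Li, and T.~Bengtsson, ``Sharp failure rates for the bootstrap particle filter in high dimensions,'' arXiv:0805.3287, 2008.

\bibitem{indep}
R.~Lamberti, Y.~Petetin, F.~Desbouvries, and F.~Septier, ``Independent resampling sequential Monte Carlo algorithms,'' arXiv:1607.05758, 2016.

\bibitem{semi}
R.~Lamberti, Y.~Petetin, F.~Desbouvries, and F.~Septier, ``Semi-independent resampling for particle filtering,'' arXiv:1710.05407, 2017.

\bibitem{weibel}
J.~Weibel, ``Ergodic theorem for branching Markov chains indexed by trees with arbitrary shape,'' arXiv:2403.16505, 2024.

\bibitem{cd}
S.~Chatterjee and P.~Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, vol.~28, 2018.

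\bibitem{golowich}
N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J. Foster, and A.~Krishnamurthy, ``Reject, resample, repeat: Understanding parallel reasoning in language model inference,'' arXiv:2603.07887, 2026.

\bibitem{csiszar}
I.~Csisz\'ar, ``The method of types,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{derrida}
B.~Derrida, ``A generalization of the random energy model which includes correlations between energies,'' \emph{J. Physique Lett.}, vol.~46, 1985.

\bibitem{ccp}
D.~Capocaccia, M.~Cassandro, and P.~Picco, ``On the existence of thermodynamics for the generalized random energy model,'' \emph{J. Stat. Phys.}, vol.~46, 1987.

\bibitem{ionides}
E.~L. Ionides, ``Truncated importance sampling,'' \emph{J. Comput. Graph. Statist.}, vol.~17, 2008.

\bibitem{island}
C.~Verg\'e, C.~Dubarry, P.~Del~Moral, and E.~Moulines, ``On parallel implementation of sequential Monte Carlo methods: the island particle model,'' \emph{Statistics and Computing}, vol.~25, 2015.

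\end{thebibliography}

\end{document}
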